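\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Flow}{\mathcal{S}}
\newcommand{\Pair}{\mathcal{P}}
\newcommand{\Sched}{\mathcal{M}_{\mathcal{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\sk}{{s,k}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{A Short Proof of Throughput-Optimality of Delay-Based Back-Pressure Scheduling with Fixed Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay-based Back-Pressure (D-BP) schedules a multihop wireless network using packet ages in place of queue lengths. Ji, Joo and Shroff showed that it is throughput-optimal in networks with fixed routes and unit-capacity links. Their proof uses fluid limits, and needs an induction over subnetworks to show that the initial packets leave. In this paper, we give a short proof that needs neither. We show that, for rates strictly inside the optimal throughput region, the queue lengths and delays at any late time are at most an affine function of one backward maximum of the arrival fluctuations. The bound holds on every sample path and follows from a one-slot drift inequality. It gives tightness of queue lengths and delays for stationary ergodic arrivals with positive rates, with no moment assumption beyond the mean. In the original setting, where the system is a countable Markov chain whose states communicate, positive recurrence follows at once.
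\end{abstract}

\section{Introduction} \label{sec:intro}

A scheduler for a multihop wireless network is called throughput-optimal if it keeps the network stable at every load strictly inside the optimal throughput region. The classical example is the back-pressure algorithm of Tassiulas and Ephremides \cite{tassiulas92}, whose link weights are differences of queue lengths. Under such weights, a short queue may wait a very long time for service. This has motivated schedulers whose weights are Head-of-Line (HOL) delays.

For single-hop traffic, delay-based schedulers have been analyzed both by Lyapunov drift \cite{mckeown99,eryilmaz05,neely10} and by fluid limits \cite{andrews04}. For multihop traffic with fixed routes, Ji, Joo and Shroff \cite{ji} introduced the Delay-based Back-Pressure (D-BP) algorithm, and their main result is that it is throughput-optimal. Later work has addressed starvation through other variants of back-pressure \cite{vargaftik17}, but we know of no other proof for D-BP itself.

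The proof in \cite{ji} rests on a linear relation between queue lengths and delays in the fluid limit. This relation holds at a queue only after the initial packets have passed it. \emph{The main work is therefore to show that the initial packets leave, before the relation is available throughout the network.} This is done by an induction over sets of queues, in which each step uses the stability of a subnetwork. The proof also needs the construction of the fluid limits, the monotonicity of the fluid delay metrics along each route, and a uniform integrability argument.

We take a different route. We fix the time $n$ at which the network is observed, and assign to each packet the arrival time it would have had if its flow had been perfectly regular up to $n$. The delay metrics computed from these virtual times evolve like queues with constant input. At time $t \le n$, they differ from the true metrics by an error that may grow with $n-t$, but with a slope as small as we wish. D-BP reduces a large backlog at a fixed speed, which exceeds the speed needed to keep up with this shrinking error. \emph{The initial packets need no separate stability argument, because the error allowed at time $0$ is of order $n$.}

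Several ingredients are borrowed. The rate-weighted quadratic Lyapunov function corresponds to those in \cite{mckeown99,ji}, and the comparison with a service vector that has slack at every queue is standard \cite{georgiadis06}. The view of delays as approximate queue lengths appears in \cite{andrews04,eryilmaz05,ji}. Backward maxima of the input are due to Loynes \cite{loynes62}, affine traffic envelopes are familiar from Cruz \cite{cruz91}, and regularly spaced virtual time stamps from Zhang \cite{zhang90}. Deterministic bounds are known for \emph{queue-length-based} MaxWeight, under adversarial traffic \cite{lim12} and in terms of cumulative arrival fluctuations \cite{sharif18}. The latter is the closest in spirit to our bound, but it does not treat delay-based weights, and we do not use it.

This paper makes two contributions.
\begin{itemize}
\item We prove a sample-path bound on the queue lengths and delays of D-BP, for positive rates strictly inside the optimal throughput region (Lemma~\ref{lem:path}).
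\item We deduce the throughput-optimality theorem of \cite{ji}, together with tightness for stationary ergodic arrivals that need not be Markov (Proposition~\ref{pro:dbp}). The only outside results used are the ergodic theorem and the basic limit theorem for countable Markov chains.
\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:dbp} describes D-BP and contains the whole proof, and Section~\ref{sec:conclusion} concludes.

\section{System Model} \label{sec:model}

We use the model of \cite{ji}. Time is slotted, and there is a finite set $\Flow$ of flows. Flow $s$ follows a fixed route of $H(s)$ hops, with a first-in-first-out (FIFO) queue at each hop. Let
\[
\Pair \triangleq \{(\sk) \mid s \in \Flow,\ 1 \le k \le H(s)\}, \qquad N \triangleq |\Pair|.
\]
Vectors are indexed by the link-flow-pairs in $\Pair$. We write $\|\cdot\|$ for the $L_1$-norm and $\langle\cdot,\cdot\rangle$ for the usual inner product.

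A schedule $M \in \{0,1\}^{\Pair}$ is feasible if no two of its active pairs interfere. The feasible schedules form a set $\Sched$, with convex hull $Co(\Sched)$. We use only the fact that deactivating a pair preserves feasibility. By convexity, a point of $Co(\Sched)$ then stays in $Co(\Sched)$ when its coordinates are lowered to other nonnegative values. A rate vector $(\lambda_s)$ is \emph{strictly inside the optimal throughput region} $\Lambda^*$ if some $\phi \in Co(\Sched)$ satisfies $\lambda_s < \phi_\sk$ for all $(\sk) \in \Pair$.

In slot $t$, flow $s$ receives $A_s(t)$ new packets. Each sequence $A_s(\cdot)$ is stationary and ergodic, and we regard it as defined for all integers $t$. Its mean is $\lambda_s>0$,\footnote{Positivity is implicit in \cite{ji}, and costs nothing in the Markov setting defined below. A flow of rate zero has no arrivals, so a state containing one of its packets can never be revisited. Since all states communicate, the flow is always empty. It has zero weights and can be deleted.} and $\lmin \triangleq \min_s \lambda_s$. Let $Q_\sk(t)$ be the queue length at the start of slot $t$, and let $\Pi(t) \in \Sched$ be the schedule used in that slot. The number of packets sent is $\Psi_\sk(t) = \min\{\Pi_\sk(t), Q_\sk(t)\}$. New and forwarded packets join their queues at the start of the next slot.

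A packet counted by $A_s(t)$ has \emph{arrival time} $t+1$. The finitely many initial packets have integer arrival times that are at most $0$ and are consistent with the FIFO order along the route. The \emph{age} of a packet is the current time minus its arrival time. For every integer $\tau$, let $F_s(\tau)$ count the packets of flow $s$, initial or new, with arrival time at most $\tau$. The number of packets beyond hop $k$ at time $t \ge 0$ is
\[
\textstyle \hat F_\sk(t) \triangleq F_s(t) - \sum_{i=1}^k Q_{s,i}(t).
\]
Thus, for $t \ge 0$,
\begin{equation} \label{eq:counts}
F_s(t+1) = F_s(t) + A_s(t), \qquad \hat F_\sk(t+1) = \hat F_\sk(t) + \Psi_\sk(t).
\end{equation}

Let $W_\sk(t)$ be the age of the HOL packet of queue $(\sk)$. If that queue is empty, put $W_\sk(t) = W_{s,k-1}(t)$, where $W_{s,0}(t) = 0$. With $U_\sk(t) \triangleq t - W_\sk(t)$, we have
\begin{equation} \label{eq:fifo}
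F_s\big(U_\sk(t)-1\big) \le \hat F_\sk(t) \le F_s\big(U_\sk(t)\big).
\end{equation}
Indeed, if the first $k$ queues of the flow are empty, then $U_\sk(t) = t$ and $\hat F_\sk(t) = F_s(t)$. Otherwise, $U_\sk(t)$ is the arrival time of packet number $\hat F_\sk(t)+1$ in FIFO order.

The state $\X(t)$ lists the ages of the packets in each queue, and its norm is
\[
\|\X(t)\| \triangleq \|Q(t)\| + \|W(t)\|.
\]
For each $c$, only finitely many states have norm at most $c$.

By the \emph{Markov setting} we mean that of \cite{ji}. There the arrival vector $A(t) = (A_s(t))_{s\in\Flow}$ is a stationary Markov chain on a countable set, and the scheduler, including its possibly randomized tie-breaking, uses only the current state. Since $A_s(t-1)$ is the number of packets of age $0$ in queue $(s,1)$, the process $\X$ is then a countable Markov chain. Starting it from a given state amounts to fixing the initial packets and conditioning on the value of $A(-1)$, an event of positive probability. As in \cite{ji}, all states are taken to communicate, and the network is \emph{stable} if $\X$ is positive recurrent.

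\section{Delay-based Back-Pressure Algorithm} \label{sec:dbp}

\subsection{Algorithm Description}

The delay metric and the delay differential of \cite{ji} are
\begin{align*}
\hat W_\sk(t) &\triangleq W_\sk(t) - W_{s,k-1}(t) = U_{s,k-1}(t) - U_\sk(t), \\
\Delta \hat W_\sk(t) &\triangleq \hat W_\sk(t) - \hat W_{s,k+1}(t),
\end{align*}
where $\hat W_{s,H(s)+1}(t) = 0$. The metric is nonnegative by the FIFO order, and it vanishes at an empty queue. Since $W_\sk = \sum_{i \le k} \hat W_{s,i}$, we also have
\begin{equation} \label{eq:ww}
W_\sk(t) \le \|\hat W(t)\| \le \|W(t)\|.
\end{equation}

\noindent {\bf Delay-based Back-Pressure (D-BP) algorithm:} In each slot $t$, use any schedule
\begin{equation} \label{eq:dbp}
\Pi(t) \in \operatorname*{argmax}_{M \in \Sched}\ \langle \Delta \hat W(t), M \rangle .
\end{equation}

\subsection{Throughput-Optimality}

Part (ii) of the following proposition is the main theorem of \cite{ji}.

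\begin{proposition} \label{pro:dbp}
Consider the network of Section~\ref{sec:model} under D-BP, with arrival rates strictly inside $\Lambda^*$.
\begin{enumerate}
\item[(i)] For every initial state and every way of breaking ties,
\begin{equation} \label{eq:tight}
\lim_{c \to \infty}\ \limsup_{n \to \infty}\ \Prob\big(\|\X(n)\| > c\big) = 0.
\end{equation}
\item[(ii)] In the Markov setting, $\X$ is positive recurrent.
\end{enumerate}
\end{proposition}

We first prove three lemmas, each of which holds on every sample path. Since the rates are strictly inside $\Lambda^*$, we can fix $\epsilon > 0$ such that the vector $(\lambda_s + k\epsilon)_{(\sk) \in \Pair}$ lies in $Co(\Sched)$. In particular, $\epsilon < 1$ and $\lambda_s < 1$. Define
\[
D_\sk(t) \triangleq \Psi_{s,k-1}(t) - \Psi_\sk(t), \qquad \text{where } \Psi_{s,0}(t) \triangleq \lambda_s .
\]
This is the net input to queue $(\sk)$, with the exogenous arrivals replaced by their mean. Note that $|D_\sk(t)| \le 1$. The first lemma is the only place where the rule (\ref{eq:dbp}) is used.

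\begin{lemma} \label{lem:mw}
For all $t \ge 0$, we have $\langle \hat W(t), D(t) \rangle \le -\epsilon \|\hat W(t)\|$.
\end{lemma}

\begin{IEEEproof}
We omit $t$. The vectors $\Psi$ and $\Pi$ differ only at empty queues, where $\Delta \hat W_\sk = -\hat W_{s,k+1} \le 0$. Together with (\ref{eq:dbp}), this gives
\[
\langle \Delta \hat W, \Psi \rangle \ge \langle \Delta \hat W, \Pi \rangle \ge \sum_{(\sk) \in \Pair} \Delta \hat W_\sk \,(\lambda_s + k\epsilon).
\]
Summing by parts along each route, we obtain
\[
-\langle \hat W, D \rangle = \sum_{(\sk) \in \Pair} \Delta \hat W_\sk \,(\Psi_\sk - \lambda_s) \ge \epsilon \sum_{(\sk) \in \Pair} k\, \Delta \hat W_\sk = \epsilon \|\hat W\| .
\]
\end{IEEEproof}

Now let $x \triangleq \|\X(0)\|$ and $\eta \triangleq \epsilon^2/(64N)$, and fix an observation time $n \ge 0$. The \emph{virtual arrival time} of packet number $j$ of flow $s$ is
\[
\theta_s(j) \triangleq n - \frac{F_s(n) - j}{\lambda_s}.
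\]
We measure the irregularity of the arrivals, looking back from $n$, by
\begin{equation} \label{eq:R}
R(n) \triangleq \max_{s \in \Flow}\ \max_{-x-1 \le \tau \le n} \Big\{ \big|\theta_s(F_s(\tau)) - \tau\big| - \eta\,(n-\tau) \Big\}.
\end{equation}
Taking $\tau = n$ shows that $R(n) \ge 0$. For $0 \le t \le n$, define the \emph{virtual delay metric}
\[
Y_\sk(t) \triangleq \tilde U_{s,k-1}(t) - \tilde U_\sk(t),
\]
where $\tilde U_{s,0}(t) \triangleq t$ and $\tilde U_\sk(t) \triangleq \theta_s(\hat F_\sk(t))$ for $k \ge 1$. It may be negative at the first hop. From (\ref{eq:counts}) and the definitions,
\begin{equation} \label{eq:Y}
Y_\sk(t+1) = Y_\sk(t) + \frac{D_\sk(t)}{\lambda_s} \quad (t<n), \qquad\quad Y_\sk(n) = \frac{Q_\sk(n)}{\lambda_s}.
\end{equation}
So $Y$ has bounded increments, however large the arrival bursts are. The next lemma compares $Y$ with $\hat W$ in terms of the error allowance
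\[
e(t) \triangleq R(n) + 2/\lmin + \eta\,(n-t).
\]

\begin{lemma} \label{lem:err}
For $0 \le t \le n$, we have $\|Y(t) - \hat W(t)\| \le 2N e(t) + \frac{\epsilon}{3} \|\hat W(t)\|$.
\end{lemma}

\begin{IEEEproof}
Note that $-x \le U_\sk(t) \le n$. Apply the increasing function $\theta_s$ to (\ref{eq:fifo}), and use (\ref{eq:R}) at $\tau = U_\sk(t) - 1$ and at $\tau = U_\sk(t)$. This gives
\[
|\tilde U_\sk(t) - U_\sk(t)| \le R(n) + 1 + \eta + \eta\,\big(n - U_\sk(t)\big) \le e(t) + \eta \|\hat W(t)\|,
\]
where the second step uses $n - U_\sk(t) = n - t + W_\sk(t)$ and (\ref{eq:ww}). For $k = 0$, the left side is zero. Each of the $N$ coordinates of $Y(t) - \hat W(t)$ is a difference of two such errors, and $2N\eta \le \epsilon/3$.
\end{IEEEproof}

We can now prove the sample-path bound.

\begin{lemma} \label{lem:path}
There is a constant $C$, depending only on $N$, $\epsilon$ and $\lmin$, such that
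\[
\|\X(n)\| \le C\,\big(1 + R(n)\big) \qquad \text{for all } n \ge x/\eta .
\]
\end{lemma}

\begin{IEEEproof}
Consider the Lyapunov function $V(t) \triangleq \sum_{(\sk) \in \Pair} \lambda_s Y_\sk(t)^2$, which satisfies
\begin{equation} \label{eq:norms}
\sqrt{V(t)} \le \|Y(t)\| \le \sqrt{N V(t)/\lmin}.
\end{equation}
For $0 \le t < n$, with all vectors evaluated at $t$,
\begin{equation} \label{eq:drift}
\begin{split}
V(t+1) - V(t)
&\stackrel{(a)}{\le} 2\langle Y, D \rangle + N/\lmin \\
&\stackrel{(b)}{\le} -2\epsilon \|\hat W\| + 2\|Y - \hat W\| + N/\lmin \\
&\stackrel{(c)}{\le} -\epsilon \|Y\| - \epsilon \|\hat W\| + 3\|Y - \hat W\| + N/\lmin \\
&\stackrel{(d)}{\le} -\epsilon \sqrt{V(t)} + 8N e(t).
\end{split}
\end{equation}
Here (a) uses (\ref{eq:Y}) and $|D_\sk| \le 1$; (b) uses Lemma~\ref{lem:mw} and $|D_\sk| \le 1$; (c) uses $\|\hat W\| \ge \|Y\| - \|Y - \hat W\|$ and $\epsilon < 1$; and (d) uses Lemma~\ref{lem:err}, (\ref{eq:norms}) and $1/\lmin \le e(t)$.

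Let $b(t) \triangleq 16N e(t)/\epsilon$. Then $b(t) \ge \epsilon$, and the choice of $\eta$ gives $b(t+1) = b(t) - \epsilon/4$. We claim that
\begin{equation} \label{eq:barrier}
\sqrt{V(t)} \le b(t) \qquad \text{for } 0 \le t \le n.
\end{equation}
At $t = 0$, we have $\|\hat W(0)\| \le x \le \eta n \le e(0)$, so Lemma~\ref{lem:err} gives $\sqrt{V(0)} \le \|Y(0)\| \le (2N+2)\,e(0) \le b(0)$. Suppose that (\ref{eq:barrier}) holds at some $t < n$. Since $b(t) \ge \epsilon$, the function $z^2 - \epsilon z$ attains its maximum over $[0, b(t)]$ at $b(t)$. Hence (\ref{eq:drift}) yields
\[
V(t+1) \le b(t)^2 - \epsilon\, b(t) + \tfrac{\epsilon}{2}\, b(t) \le \big(b(t) - \tfrac{\epsilon}{4}\big)^2 = b(t+1)^2,
\]
which proves the claim.

At $t = n$, (\ref{eq:norms}) and (\ref{eq:barrier}) bound $\|Y(n)\|$ by a constant multiple of $e(n) = R(n) + 2/\lmin$. The lemma follows, because $\|Q(n)\| \le \|Y(n)\|$ by (\ref{eq:Y}), while (\ref{eq:ww}) and Lemma~\ref{lem:err} give
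\[
\|W(n)\| \le N \|\hat W(n)\| \le \tfrac32 N \big( \|Y(n)\| + 2N e(n) \big).
\]
\end{IEEEproof}

The quantity $R(n)$ does not depend on the scheduling decisions, so the rest of the argument concerns only the arrivals.

\begin{IEEEproof}[Proof of Proposition~\ref{pro:dbp}]
(i) Birkhoff's ergodic theorem \cite{durrett} states that the averages of an integrable stationary ergodic sequence converge almost surely to its mean. It applies to $A_s$ in both directions of time, since the shift and its inverse have the same invariant sets. The backward direction shows that
\[
R_s^* \triangleq \sup_{m \ge 0} \bigg\{ \Big| \frac{1}{\lambda_s} \sum_{i=1}^m A_s(-i) - m \Big| - \eta m \bigg\}
\]
is finite almost surely.

In (\ref{eq:R}), the term of flow $s$ with $\tau = n - m \ge 0$ is the expression in braces above, with $A_s(n-i)$ in place of $A_s(-i)$. By stationarity, the maximum of these terms exceeds $r$ with probability at most $\Prob(R_s^* > r)$. Each of the finitely many terms with $\tau < 0$ is $-\eta n + o(n)$ almost surely, because $F_s(n)/n \to \lambda_s$. Therefore, Lemma~\ref{lem:path} gives, for every $r \ge 0$,
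\begin{equation} \label{eq:tail}
\limsup_{n \to \infty}\ \Prob\big(\|\X(n)\| > C(1+r)\big) \le \sum_{s \in \Flow} \Prob(R_s^* > r).
\end{equation}
Letting $r \to \infty$ proves (\ref{eq:tight}).

(ii) Conditioning on an event of positive probability preserves (\ref{eq:tight}), so it holds for the chain started from any given state. Hence, for some $c$, the finite set of states of norm at most $c$ contains $\X(n)$ with probability at least $1/2$ for all large $n$. In a countable Markov chain, $\Prob(\X(n) = y) \to 0$ for every transient or null recurrent state $y$ \cite[Ch.~XV]{feller}. So some state in this finite set is positive recurrent. Since all states communicate, the chain is positive recurrent.
\end{IEEEproof}

We close with three remarks, none of which is needed above.

\emph{Remark 1:} Communication of the states enters the proof only in its last sentence. Without it, for positive rates, (\ref{eq:tight}) and the same limit theorem show that the chain enters the set of positive recurrent states with probability one, from every initial state.

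\emph{Remark 2:} Inequality (\ref{eq:tail}) also bounds the tail of the age of the oldest packet. Suppose that each $A_s(\cdot)$ is i.i.d.\ with a finite exponential moment. Then $R_s^*$ is the larger of the suprema of two random walks, whose steps $\xi = \pm(A_s/\lambda_s - 1) - \eta$ have negative mean. Choose $\gamma > 0$ and $\rho < 1$ with $\Expect[\exp(\gamma \xi)] \le \rho$ for both signs and all $s$. Markov's inequality and a union bound over $m$ show that the right side of (\ref{eq:tail}) is at most $2|\Flow| \exp(-\gamma r)/(1-\rho)$.

\emph{Remark 3:} The fluid criterion used in \cite{ji} requires an integer $T \ge 1$ such that $\limsup_{x\to\infty} \Expect\|\X(xT)\|/x < 1$ along all sequences of initial states of norm $x$. This calls for some uniformity in the initial state of the arrival chain, which a countable chain need not have. For example, take a single link. Let $A(t)$ decrease by one when it is positive. From $0$, let it jump to $j \ge 1$ with probability $2^{-j-2}$, and otherwise stay at $0$. This chain is ergodic with mean $2/3$. If the system starts with $x$ packets of age $0$, then $x(x-1)/2$ more arrive within $x$ slots, while at most $xT$ leave by time $xT$. So the criterion fails. Proposition~\ref{pro:dbp} covers this example, because its proof keeps the initial state fixed.

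\section{Conclusion} \label{sec:conclusion}

We proved the throughput-optimality theorem of Ji, Joo and Shroff for D-BP by comparing the true packet ages with virtual ages anchored at the observation time. The comparison holds from the first slot onward, so one drift inequality replaces both the fluid analysis and the induction that clears the initial packets. The same argument gives tightness for stationary ergodic arrivals with positive rates strictly inside $\Lambda^*$. It relies on the packets of each flow staying in order along a fixed route, and does not address the question, raised in \cite{ji}, of delay-based scheduling with dynamic routing.

\begin{thebibliography}{15}

\bibitem{tassiulas92}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~12, pp. 1936--1948, 1992.

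\bibitem{mckeown99}
N.~McKeown, A.~Mekkittikul, V.~Anantharam, and J.~Walrand, ``Achieving 100\% throughput in an input-queued switch,'' \emph{IEEE Trans. Communications}, vol.~47, no.~8, pp. 1260--1267, 1999.

\bibitem{eryilmaz05}
A.~Eryilmaz, R.~Srikant, and J.~Perkins, ``Stable scheduling policies for fading wireless channels,'' \emph{IEEE/ACM Trans. Networking}, vol.~13, no.~2, pp. 411--424, 2005.

\bibitem{neely10}
M.~J. Neely, ``Delay-based network utility maximization,'' in \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{andrews04}
M.~Andrews, K.~Kumaran, K.~Ramanan, A.~Stolyar, R.~Vijayakumar, and P.~Whiting, ``Scheduling in a queuing system with asynchronously varying service rates,'' \emph{Probability in the Engineering and Informational Sciences}, vol.~18, pp. 191--217, 2004.

\bibitem{ji}
B.~Ji, C.~Joo, and N.~B. Shroff, ``Delay-based back-pressure scheduling in multihop wireless networks,'' \emph{IEEE/ACM Trans. Networking}, vol.~21, no.~5, 2013; arXiv:1011.5674.

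\bibitem{vargaftik17}
S.~Vargaftik, I.~Keslassy, and A.~Orda, ``No packet left behind: Avoiding starvation in dynamic topologies,'' \emph{IEEE/ACM Trans. Networking}, vol.~25, 2017.

\bibitem{georgiadis06}
L.~Georgiadis, M.~J. Neely, and L.~Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Foundations and Trends in Networking}, vol.~1, no.~1, pp. 1--144, 2006.

\bibitem{loynes62}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philosophical Society}, vol.~58, pp. 497--520, 1962.

\bibitem{cruz91}
R.~L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Information Theory}, vol.~37, no.~1, pp. 114--131, 1991.

\bibitem{zhang90}
L.~Zhang, ``VirtualClock: A new traffic control algorithm for packet switching networks,'' in \emph{Proc. ACM SIGCOMM}, 1990, pp. 19--29.

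\bibitem{lim12}
S.~Lim, K.~Jung, and M.~Andrews, ``Stability of the Max-Weight protocol in adversarial wireless networks,'' arXiv:1201.3066, 2012.

\bibitem{sharif18}
A.~Sharifnassab, J.~N. Tsitsiklis, and S.~J. Golestani, ``Fluctuation bounds for the Max-Weight policy, with applications to state space collapse,'' arXiv:1810.09180, 2018.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd~ed. Wiley, 1968.

\end{thebibliography}

\end{document}
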